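# Matrix Isotuning With Applications To Sequence-Optimal Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Rademacher complexity is the smallest regret bound that does not depend on the signs of the losses. Foster, Rakhlin and Sridharan (2017) asked within what factor it can be att, and when this can be done efficiently. We address both questions for all decision sets defined by a symmetric matrix inequality $-I\preceq A(x)\preceq I$ of size $N$. These include symmetric polytopes, Lipschitz functions on finite metric spaces, intersections of ellipsoids, and structured matrices of bounded operator norm. Our main tool is a matrix form of the isotuning rule of Orseau and Hutter. It yields a deterministic, anytime, scale-free, polynomial-time algorithm whose regret on every sequence is at most $41\ln(12N)$ times the empirical Rademacher complexity. Logarithmic factors were previously known for this class only through a non-constructive argument. We also prove that every algorithm loses a factor $\Omega(\ln N/\ln\ln\ln N)$, already on polytopes.

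## 1 INTRODUCTION

In online linear optimization, a learner plays $x_t$ in the unit ball $\mathcal X\subset\mathbb R^d$ of a norm, then sees $\ell_t\in\mathbb R^d$ and pays $\langle \ell_t,x_t\rangle$. Its regret and the *empirical Rademacher complexity* of the losses are
$$
\mathcal R_T=\max_{x^*\in\mathcal X}\sum_{t\le T}\langle \ell_t,x_t-x^*\rangle,
\qquad
\mathrm{Rad}_T=\mathbb E\Big\|\sum_{t\le T}\epsilon_t\ell_t\Big\|_*,
$$
where the $\epsilon_t$ are independent uniform signs and $\|\cdot\|_*$ is the dual norm. If the losses are given random signs, every learner has expected regret $\mathrm{Rad}_T$. So any valid bound that ignores signs, such as those of AdaGrad and Shampoo, is at least $\mathrm{Rad}_T$.

Foster et al. (2017) ask when $\mathcal R_T\le D\cdot\mathrm{Rad}_T$ is possible, what the best factor $D$ is, and when the strategy can be computed efficiently. For a polytope with $N$ pairs of facets, they show that a randomized strategy with $D=O(\ln N)$ exists, up to an additive term that grows with $T$. Running it requires a *Burkholder function* for the norm, whose general construction is a supremum over all martingales. To our knowledge, neither an efficient strategy nor the right order of $D$ was known for these polytopes.

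We consider the larger class of *symmetric spectrahedra*
$$
\mathcal X=\{x\in\mathbb R^d: -I\preceq A(x)\preceq I\},\tag{1}
$$
where $A$ is an injective linear map into the symmetric $N\times N$ matrices. Polytopes correspond to diagonal $A$. For every such set we give an algorithm that is:

1. *nearly sequence-optimal*: $\mathcal R_T\le 41\ln(12N)\,\mathrm{Rad}_T$, with no additive term;
2. *anytime and scale-free*: it needs neither $T$ nor a bound on the losses;
3. *efficient*: a round takes $\mathrm{poly}(N)$ linear algebra operations and one projection onto $\mathcal X$.

We then show that no algorithm, efficient or not, achieves $D=o(\ln N/\ln\ln\ln N)$ on all such sets. This settles the efficiency question for the class (1). It also determines the best factor up to a triple logarithm, a gap that we do not close.

Our starting point is *isotuning* (Orseau and Hutter, 2021). Given a regret bound $\Delta_T+\sum_tg_t(\Delta_t)$ with non-increasing $g_t$, isotuning does not minimize it. It keeps the two terms equal, by adding each cost $g_t$ to $\Delta$. This suits preconditioning, where the best choice in hindsight generally has no closed form and need not grow with time (Xie et al., 2025a).

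We replace $\Delta$ by a matrix $L$ and add each cost to its trace. Balancing fixes the size of the increment but leaves its direction free. We choose the direction so that the learner's own steps certify that $\mathrm{Rad}_T$ is large whenever $\operatorname{tr}L$ is.

Section 3 develops this rule, Section 4 applies it, and Section 5 proves the lower bound. Earlier work is discussed in Section 6.

## 2 NOTATION AND BACKGROUND

Write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The norm with unit ball (1) is $\|x\|=\|A(x)\|_{\rm op}$. For an $N\times N$ matrix $L\succeq0$, define the $d\times d$ preconditioner $H(L)$ by
$$
\langle x,H(L)x\rangle=\|x\|_L^2:=\operatorname{tr}\big(A(x)LA(x)\big)\le\|x\|^2\operatorname{tr}L.\tag{2}
$$
For $L\succ0$ let $g_t(L)=\langle\ell_t,H(L)^{-1}\ell_t\rangle$. This cost is non-increasing in $L$ for the order $\preceq$, and $g_t(cL)=g_t(L)/c$. Since $\|x\|_I\ge\|x\|$, duality and Jensen's inequality give
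$$
\sqrt{g_t(I)}\le\|\ell_t\|_*\le \mathrm{Rad}_T\qquad(t\le T).\tag{3}
$$

The derivative of the matrix logarithm at $L\succ 0$ is the order-preserving linear map
$$
\mathrm{Dlog}_L[Y]=\int_0^\infty(L+sI)^{-1}Y(L+sI)^{-1}\,ds .
$$
For $\rho\succ0$ and symmetric $Y$, the *Kubo–Mori form* is
$$
Q_\rho(Y)=\int_0^1\operatorname{tr}(\rho^aY\rho^{1-a}Y)\,da .
$$
It satisfies $Q_{c\rho}=cQ_\rho$. By Duhamel's formula, $Q_{e^X}(Y)$ is the second derivative of $\operatorname{tr}e^X$ in the direction $Y$.

We use the Kahane–Khintchine inequality with the constant of Latała and Oleszkiewicz (1994): for vectors $v_t$ in any normed space,
$$
\mathbb E\Big\|\sum_t\epsilon_tv_t\Big\|^2\le2\Big(\mathbb E\Big\|\sum_t\epsilon_tv_t\Big\|\Big)^2.\tag{4}
$$

## 3 GENERAL THEORY

We first give the tuning rule and its guarantee, then three matrix inequalities, and then the proof.

### 3.1 Matrix Isotuning

**Algorithm 1** (one round of matrix isotuning).

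```
def tune(L, ℓ):
  if ℓ == 0: return L
  L = L + (sqrt(<ℓ, H(I)^{-1} ℓ>) - tr L)_+ * I/N      # jump
  r = 1
  while r > 0:                                         # one step
    z = H(L)^{-1} ℓ;  Z = A(z);  g = <ℓ, z>
    h = min(r, tr L / (3 N g))
    D = (h/3) * (Z L Z + L^{1/2} Z^2 L^{1/2} + g I/N)
    L = L + D;  r = r - h
  return L
```

Set $L_0=0$, $L_t=\texttt{tune}(L_{t-1},\ell_t)$ and $\Delta_t=\operatorname{tr}L_t$.

**Example 1.** Take $d=N=1$ and $A(x)=x$. A step adds $h\ell_t^2/L$ to $L$, which for $h=1$ is the scalar isotuning update. The jump and the shortened steps matter only when $\ell_t$ is large compared with $L$.

**Lemma 2** (Balance). In Algorithm 1:

- (i) every step of round $t$ has $D\succeq0$ and $\operatorname{tr}D=hg=h\,g_t(L)$;
- (ii) $L\succeq\frac{\operatorname{tr}L}{3N}I$ at all times;
- (iii) every step has $\operatorname{tr}D\le\frac13\operatorname{tr}L$ and $D\preceq L$;
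- (iv) a round has at most $2+4N\ln(3N)$ steps;
- (v) $\sum_{t\le T}g_t(L_t)\le\Delta_T$, where rounds with $\ell_t=0$ contribute zero.

*Proof.* We have $g=\langle z,H(L)z\rangle=\operatorname{tr}(ZLZ)$. So the three summands defining $D$ are positive semidefinite with trace $g$, which gives (i). Every increment $D$, including a jump, satisfies $D\succeq\frac{\operatorname{tr}D}{3N}I$, which gives (ii). The choice of $h$ ensures $\operatorname{tr}D\le\operatorname{tr}L/(3N)$. With (ii) this gives $D\preceq(\operatorname{tr}D)I\preceq L$, hence (iii).

A step other than the last has $h=\operatorname{tr}L/(3Ng)<1$, and multiplies $\operatorname{tr}L$ by $1+\frac1{3N}\ge e^{1/(4N)}$. By (ii), $g\le 3Ng_t(I)/\operatorname{tr}L$, so such a step starts with $\operatorname{tr}L<3N\sqrt{g_t(I)}$. After the jump, $\operatorname{tr}L\ge\sqrt{g_t(I)}$. This proves (iv).

Within round $t$ the values of $h$ sum to one, and $L\preceq L_t$. So (i) gives $g_t(L_t)\le\Delta_t-\Delta_{t-1}$, and (v) follows. ∎

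Our central theorem bounds the final trace.

**Theorem 3** (Matrix isotuning). For every loss sequence and every $T$,
$$
\Delta_T\le \tfrac{41}{2}\ln(12N)\,\mathrm{Rad}_T .
$$

**Remark 4.** Scalar isotuning is compared with the best balance in hindsight, whose analogue here is
$$
M_T^*=\inf_{L\succ0}\Big\{\operatorname{tr}L+\sum_{t\le T}g_t(L)\Big\}.
$$
By (2) and Jensen's inequality, $\mathrm{Rad}_T\le(\operatorname{tr}L\sum_tg_t(L))^{1/2}$ for every $L\succ 0$. Hence $\mathrm{Rad}_T\le M_T^*/2$, and Theorem 3 competes with a smaller quantity than $M_T^*$.

### 3.2 A Variance That Telescopes

The first lemma bounds a Gaussian matrix series through the Kubo–Mori form.

**Lemma 5.** Let $Y_k$ be finitely many symmetric $N\times N$ matrices such that $\sum_kQ_\rho(Y_k)\le v\operatorname{tr}\rho$ for all $\rho\succ0$. For independent standard Gaussians $\gamma_k$,
$$
\mathbb E\Big\|\sum_k\gamma_kY_k\Big\|_{\rm op}\le\sqrt{2v\ln(2N)} .
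$$

*Proof.* Let $F(X)=\ln(\operatorname{tr}e^X+\operatorname{tr}e^{-X})$, so that $F(X)\ge\|X\|_{\rm op}$. Differentiating twice and dropping a nonpositive term,
$$
\sum_kF''(X)[Y_k,Y_k]\le\frac{\sum_k\big(Q_{e^X}(Y_k)+Q_{e^{-X}}(Y_k)\big)}{\operatorname{tr}e^X+\operatorname{tr}e^{-X}}\le v .
$$
Let $S=\sum_k\gamma_kY_k$. Gaussian integration by parts gives
$$
\frac{d}{d\theta}\mathbb EF(\sqrt\theta S)=\frac12\,\mathbb E\sum_kF''(\sqrt\theta S)[Y_k,Y_k]\le\frac v2 .
$$
Thus $\sqrt\theta\,\mathbb E\|S\|_{\rm op}\le\ln(2N)+\theta v/2$. Optimizing over $\theta>0$ proves the claim. ∎

The next lemma explains the direction of the increment in Algorithm 1. Its left side does not involve $L$, and none of the matrices need commute.

**Lemma 6** (Variance domination). For all $\rho\succ0$, $L\succ0$ and symmetric $Z$,
$$
Q_\rho(Z)\le\tfrac{12}{5}\operatorname{tr}\Big(\rho\,\mathrm{Dlog}_L\big[ZLZ+L^{1/2}Z^2L^{1/2}\big]\Big).
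$$

The proof is in Appendix A. The last lemma passes from derivatives to differences.

**Lemma 7.** If $L\succ0$ and $0\preceq D\preceq L$, then $\mathrm{Dlog}_L[D]\preceq2\big(\ln(L+D)-\ln L\big)$.

*Proof.* For $s>0$ let $R=(L+sI)^{-1}$ and $E=R^{1/2}DR^{1/2}$. Then $0\preceq E\preceq I$, so
$$
R-(L+D+sI)^{-1}=R^{1/2}E(I+E)^{-1}R^{1/2}\succeq\tfrac12RDR .
$$
Over $s\in(0,\infty)$, the left side integrates to $\ln(L+D)-\ln L$ and the right side to $\frac12\mathrm{Dlog}_L[D]$. ∎

### 3.3 Proof of Theorem 3

Discard the rounds with $\ell_t=0$. We may assume $\Delta_T>4\,\mathrm{Rad}_T$, since otherwise the claim holds.

**Keeping only the late steps.** Let $L^\circ$ be the first value of the variable $L$ whose trace is at least $\Delta_T/4$. By (3), a nonzero jump ends at a trace of at most $\mathrm{Rad}_T<\Delta_T/4$. So $L^\circ$ results from a step, and no nonzero jump follows it. Lemma 2 (ii) and (iii) give
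$$
L^\circ\succeq\frac{\Delta_T}{12N}I,\qquad\operatorname{tr}L^\circ\le\frac{\Delta_T}3 .
$$

Number all steps consecutively. Step $k$ belongs to round $t(k)$, starts from $L^{(k)}$, and computes $z_k,Z_k,h_k,D_k$. Let $\mathcal K$ be the set of steps taken after $L^\circ$ is reached, and put
$$
\bar z_t=\sum_{k\in\mathcal K:\,t(k)=t}h_kz_k .
$$
By Lemma 2 (i),
$$
\sum_t\langle\ell_t,\bar z_t\rangle=\Delta_T-\operatorname{tr}L^\circ\ge\tfrac23\Delta_T .\tag{5}
$$

**Bounding their variance.** For $\rho\succ0$,
$$
\begin{aligned}
\sum_{k\in\mathcal K}Q_\rho(\sqrt{h_k}Z_k)
&\overset{(a)}\le\tfrac{36}{5}\sum_{k\in\mathcal K}\operatorname{tr}\big(\rho\,\mathrm{Dlog}_{L^{(k)}}[D_k]\big)\\
&\overset{(b)}\le\tfrac{72}{5}\operatorname{tr}\big(\rho(\ln L_T-\ln L^\circ)\big)
\overset{(c)}\le\tfrac{72}{5}\ln(12N)\operatorname{tr}\rho .
\end{aligned}
$$
Here (a) is Lemma 6 and the definition of $D_k$, (b) is Lemma 7 with Lemma 2 (iii) and telescoping, and (c) uses $L_T\preceq\Delta_TI$ and the lower bound on $L^\circ$. Since $\|x\|=\|A(x)\|_{\rm op}$, Lemma 5 yields
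$$
\mathbb E\Big\|\sum_{k\in\mathcal K}\gamma_k\sqrt{h_k}\,z_k\Big\|\le\sqrt{\tfrac{144}5}\,\ln(12N).
$$

**Returning to signs.** Take an independent $\gamma_k$ for every step, including those outside $\mathcal K$. The sums $\sum_{k:\,t(k)=t}\sqrt{h_k}\gamma_k$ are independent standard Gaussians. Let $\epsilon_t$ be their signs. Then $\mathbb E[\gamma_k\mid\epsilon]=\sqrt{2h_k/\pi}\,\epsilon_{t(k)}$, and Jensen's inequality gives
$$
\mathbb E\Big\|\sum_t\epsilon_t\bar z_t\Big\|\le\sqrt{\tfrac{72\pi}5}\,\ln(12N)\le6.8\ln(12N).\tag{6}
$$

**Conclusion.** By (5), Cauchy–Schwarz, (4) applied to both factors, and (6),
$$
\tfrac23\Delta_T\le\mathbb E\Big\langle\sum_t\epsilon_t\ell_t,\sum_t\epsilon_t\bar z_t\Big\rangle
\le2\,\mathrm{Rad}_T\;\mathbb E\Big\|\sum_t\epsilon_t\bar z_t\Big\|
\le13.6\ln(12N)\,\mathrm{Rad}_T .
$$
So $\Delta_T\le20.4\ln(12N)\,\mathrm{Rad}_T$. ∎

## 4 APPLICATIONS

### 4.1 Sequence-Optimal Gradient Descent

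We use the tuned matrix to precondition projected gradient descent.

**Algorithm 2** (isoSpec).

```
def isoSpec(A):
  L = 0;  x_1 = 0
  for t = 1, 2, ...:
    play x_t;  receive ℓ_t
    L = tune(L, ℓ_t)
    if ℓ_t == 0:  x_{t+1} = x_t
    else:  x_{t+1} = argmin_{x in X} <ℓ_t, x> + ||x - x_t||_L^2 / 4
```

**Theorem 8.** On every set (1), for every loss sequence and every $T$, isoSpec satisfies
$$
\mathcal R_T\le2\Delta_T\le41\ln(12N)\,\mathrm{Rad}_T .
$$

*Proof.* Rounds with $\ell_t=0$ change nothing. In the other rounds, $x_{t+1}$ is the $\|\cdot\|_{L_t}$-projection of $x_t-2H(L_t)^{-1}\ell_t$ onto $\mathcal X$. Projecting does not increase the distance to $x^*\in\mathcal X$, so
$$
\langle\ell_t,x_t-x^*\rangle\le\tfrac14\|x_t-x^*\|_{L_t}^2-\tfrac14\|x_{t+1}-x^*\|_{L_t}^2+g_t(L_t).
$$
Summing over $t$,
$$
\sum_t\langle\ell_t,x_t-x^*\rangle\le\tfrac14\sum_t\|x_t-x^*\|^2_{L_t-L_{t-1}}+\sum_tg_t(L_t).
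$$
The first term on the right is at most $\Delta_T$ by (2), since $L_t\succeq L_{t-1}$ and $\|x_t-x^*\|\le2$. The second is at most $\Delta_T$ by Lemma 2 (v). Theorem 3 completes the proof. ∎

**Remark 9** (Scale and computation). Multiplying all losses by $c>0$ multiplies $L$ by $c$ and leaves the predictions unchanged. A step needs one $d\times d$ linear solve, one $N\times N$ square root, and matrix products, where $d\le N^2$. Lemma 2 (iv) bounds the number of steps independently of $T$ and of the losses.

The projection is a semidefinite program, or a quadratic program for polytopes, and it need not be exact. A feasible point within $\|\cdot\|$-distance $\varepsilon/t^2$ of the minimizer changes $\frac14\|x_{t+1}-x^*\|_{L_t}^2$ by at most $\varepsilon\Delta_t/t^2$. This adds at most $2\varepsilon\Delta_T$ to the bound.

**Remark 10** (Images and convex losses). Theorem 8 extends to any linear image $P\mathcal X$: feed the algorithm $P^\top\ell_t$ and play $Px_t$.

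It also covers supervised learning with features $\phi_t$ and a convex 1-Lipschitz loss of the prediction $\langle x_t,\phi_t\rangle$. There we feed the subgradients $\ell_t=c_t\phi_t$, with $|c_t|\le1$. The contraction principle gives $\mathrm{Rad}_T\le\mathbb E\|\sum_t\epsilon_t\phi_t\|_*$.

### 4.2 Polytopes and Lipschitz Functions

Let $\mathcal X=\{x:|\langle a_i,x\rangle|\le1,\ i\in[N]\}$, so that $\|\cdot\|_*$ is the atomic norm with atoms $\pm a_i$. Then $L=\operatorname{diag}(w)$ stays diagonal, $H(L)=\sum_iw_ia_ia_i^\top$, and a step becomes
$$
w_i\leftarrow w_i\Big(1+\tfrac23h\langle a_i,z\rangle^2\Big)+\frac{hg}{3N}.
$$

**Example 11** (Nonparametric regression). Let $\mathcal F$ be the 1-Lipschitz functions from a known metric space with $m$ points to $[-1,1]$. This is a polytope with $N\le m^2$, and $H(L)$ is a weighted graph Laplacian plus a diagonal matrix. For any inputs $p_t$ and convex 1-Lipschitz losses, the regret is at most
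$$
41\ln(12m^2)\;\mathbb E\sup_{f\in\mathcal F}\sum_{t\le T}\epsilon_tf(p_t).
$$
No assumption on dimension or covering numbers is needed.

**Example 12** (A polynomial gain). Let $d=4^k$, let $U$ be the orthogonal Walsh–Hadamard matrix, and let
$$
\mathcal X=\{x:\|x\|_\infty\le1,\ \|Ux\|_\infty\le1\}.
$$
Suppose half of the losses are $\pm e_1$ and half are $\pm Ue_1$. Then $\mathrm{Rad}_T\le\sqrt{2T}$, so isoSpec has regret $O(\sqrt T\ln d)$.

The bound of diagonal AdaGrad is $\Omega(\sqrt{dT})$ in either basis. So are the bounds of Euclidean gradient descent and full-matrix AdaGrad, because $\mathcal X$ contains a $\pm1$ vector, namely the sign table of the inner product modulo 2.

### 4.3 Structured Operators and Preconditioners

Let $B$ be an injective linear map into $m\times n$ matrices. The set $\{x:\|B(x)\|_{\rm op}\le1\}$ has the form (1) with $N=m+n$ and
$$
A(x)=\begin{pmatrix}0&B(x)\\B(x)^\top&0\end{pmatrix}.
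$$
This covers convolutions, causal operators, matrices with tied or missing entries, and centered ellipsoids. Intersections are obtained by placing blocks on the diagonal.

On all these sets, isoSpec competes with every fixed preconditioner.

**Corollary 13.** With the infimum taken over all positive definite $d\times d$ matrices $H$,
$$
\mathcal R_T\le41\ln(12N)\,\inf_{H}\Big(\max_{x\in\mathcal X}\langle x,Hx\rangle\sum_{t\le T}\langle\ell_t,H^{-1}\ell_t\rangle\Big)^{1/2}.
$$

*Proof.* Let $S=\sum_t\epsilon_t\ell_t$. Cauchy–Schwarz gives $\|S\|_*^2\le\max_{x\in\mathcal X}\langle x,Hx\rangle\,\langle S,H^{-1}S\rangle$. Take expectations, then apply Jensen's inequality and Theorem 8. ∎

## 5 A NEARLY MATCHING LOWER BOUND

A binary search of depth $n$ forces regret of order $n$, while its Rademacher complexity is of order $\sqrt n$. This suggests only a factor $\sqrt{\ln N}$. We do better by averaging many searches that share their early steps. The regret stays of order $n$, and the Rademacher complexity drops to a constant.

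**Theorem 14.** There is a constant $c>0$ with the following property. For every sufficiently large $N$, there are a symmetric polytope with at most $N$ pairs of facets and a horizon $T$ such that every learner, possibly randomized, satisfies
$$
\mathbb E\,\mathcal R_T\ge c\,\frac{\ln N}{\ln\ln\ln N}\,\mathrm{Rad}_T>0
$$
on some fixed loss sequence.

*Proof.* Fix $n\ge1$ and set $b=1+\lceil2\ln(2n)\rceil$.

**The polytope.** A *node* is a string $j\in[b]^s$ of length $|j|=s\in[n]$. The coordinates of $x$ are indexed by pairs $(j,\sigma)$, where $j$ is a node and $\sigma\in\{\pm1\}^{|j|-1}$. For $J\in[b]^n$ and $\sigma\in\{\pm1\}^n$, define $y_0=0$ and
$$
y_s=\sigma_s\,x_{(J_{1:s},\,\sigma_{1:s-1})}\quad(s\in[n]),
\qquad
\|x\|=\max_{J,\sigma}\sum_{s=1}^n|y_s-y_{s-1}| .
$$
This is a norm, because every coordinate occurs in some $y_s$. Expanding the absolute values writes it as a maximum of $(4b)^n$ linear forms.

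**The losses.** Draw an independent uniform sign $\omega_j$ for every node. Let $\pi(j)=(\omega_{j_{1:1}},\dots,\omega_{j_{1:|j|-1}})$ list the signs of the proper prefixes of $j$. There is one round per node, in order of increasing length, with loss
$$
\ell_j=-\omega_j\,b^{-|j|}\,e_{(j,\pi(j))}.
$$
The sign $\omega_j$ is independent of $\pi(j)$ and of the learner's prediction. So the learner's expected total loss is zero.

**The regret is large.** Let $x^\omega=\sum_j\omega_je_{(j,\pi(j))}$, and fix any $J,\sigma$. For $x=x^\omega$, the sequence $y_1,y_2,\dots$ equals $1$ as long as $\sigma_s=\omega_{J_{1:s}}$. It equals $-1$ at the first disagreement and $0$ afterwards. Hence $\|x^\omega\|\le4$.

The total loss of $x^\omega$ is $-\sum_jb^{-|j|}=-n$. Comparing with $x^\omega/4$ shows that the expected regret is at least $n/4$. The same then holds for some fixed $\omega$.

**The complexity is small.** Fix any $\omega$, any signs $(\epsilon_j)$, and any $x$ with $\|x\|\le1$. Let $J$ be uniform on $[b]^n$ and take $\sigma_s=\omega_{J_{1:s}}$. Then $y_s$ depends on $J$ only through $J_{1:s}$. Summation by parts and conditioning on $J_{1:s}$ give
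$$
\begin{aligned}
-\sum_j\epsilon_j\langle\ell_j,x\rangle
&=\mathbb E_J\sum_{s}\epsilon_{J_{1:s}}y_s
=\mathbb E_J\sum_s(y_s-y_{s-1})\sum_{r\ge s}\epsilon_{J_{1:r}}\\
&=\mathbb E_J\sum_s(y_s-y_{s-1})\,u(J_{1:s})
\le\mathbb E_J\max_{s\in[n]}|u(J_{1:s})|,
\end{aligned}
$$
where
$$
u(j)=\epsilon_j+\sum_{j'\text{ strictly extends }j}b^{|j|-|j'|}\epsilon_{j'} .
$$
The upper bound does not depend on $x$. The squared coefficients of the last sum add up to at most $\sum_{r\ge1}b^{-r}=1/(b-1)$. Applying the maximal inequality for $n$ sub-Gaussian variables, for each fixed $J$, gives
$$
\mathrm{Rad}_T\le1+\sqrt{\frac{2\ln(2n)}{b-1}}\le2 .
$$

Therefore $\mathbb E\,\mathcal R_T\ge\frac n8\mathrm{Rad}_T$ on some sequence. Take the largest $n$ with $(4b)^n\le N$. Since $\ln(4b)=O(\ln\ln n)$, this $n$ is $\Omega(\ln N/\ln\ln\ln N)$. ∎

**Remark 15.** The proof is unchanged if the learner may play outside $\mathcal X$ and sees $\ell_j$ up to its sign before predicting. So the lower bound also holds in the supervised protocol of Foster et al. (2017) with linear loss.

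## 6 RELATED WORK

**Sequence-optimal regret.** The closest work is Foster et al. (2017). They bound the regret by $O\big(C(\mathrm{Rad}_T+\max_t\|\phi_t\|_*\ln T)\big)$, where $C$ is the UMD (unconditional martingale difference) constant of the norm. They list $C=O(\ln N)$ for atomic norms and $C=O(\ln^2N)$ for the spectral and nuclear norms. The estimates of Randrianantoanina (2002) improve the latter to $O(\ln N)$.

So the existence of a logarithmic factor on (1), up to the additive term, follows from earlier work. What is new here is an efficient deterministic algorithm, the absence of an additive term, and the lower bound. Foster et al. (2018) give an efficient adaptive method for the nuclear-norm ball, which is dual to the geometry studied here. Our lower bound starts from the classical binary search against thresholds (Littlestone, 1988).

**Adaptive preconditioning.** McMahan and Streeter (2010) compete with the best quadratic regularizer on particular sets, such as boxes and ellipsoids. See also Duchi et al. (2011). Xie et al. (2025a) unify such results for preconditioners that come from a matrix algebra, and show that the hindsight optimum can fail to be monotone otherwise. Corollary 13 needs no such structure.

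For the full operator-norm ball, Jiang et al. (2026) attain the one-sided Shampoo bound without projections. Such specialized methods are cheaper than isoSpec, and on a box or an ellipsoid AdaGrad-type methods lose only a constant. Theorem 14 shows that a constant is impossible for the class as a whole.

**Isotuning.** The balancing rule is from Orseau and Hutter (2021), who build on Bartlett et al. (2007) and de Rooij et al. (2014). Our term $gI/N$ applies their online correction, a descendant of Fixed Share (Herbster and Warmuth, 1998), to $L/\operatorname{tr}L$. It lets the proof ignore the early steps, which keeps $T$ and the loss scale out of the logarithm. The jump is modelled on their treatment of oversized losses.

**Covering and relaxations.** For diagonal $A$, our update and its dual certificate resemble online covering (Buchbinder and Naor, 2009) and reweighted electrical flows (Christiano et al., 2011). The sets (1) are among the spectratopes of Juditsky and Nemirovski (2018), who use the quadratic forms (2) for offline estimation.

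**Matrix inequalities.** Lemma 5 is a standard Gaussian interpolation argument, and Tropp (2018) uses integration by parts similarly. Xie et al. (2025b) prove a telescoping bound for an ordinary matrix variance, which carries an extra logarithm in the non-commuting case. Lemma 6 avoids this loss by using the smaller Kubo–Mori variance. The Fourier comparison in its proof follows Hiai and Kosaki (1999). Writing $\mathrm{Dlog}$ as an average of unitary conjugations also appears in Sutter et al. (2017).

## 7 CONCLUSION

Balancing the two terms of a regret bound remains effective when the parameter is a matrix. With a suitable direction of growth, preconditioned gradient descent comes within $O(\ln N)$ of the empirical Rademacher complexity on every symmetric spectrahedron. Over this class, no algorithm improves that factor by more than $O(\ln\ln\ln N)$. Closing this gap, and avoiding the projection, remain open.

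## A VARIANCE DOMINATION: DETAILED PROOF

We prove Lemma 6 in three steps. Below, $\|\cdot\|_F$ is the Frobenius norm.

**Step 1: every splitting of $Z$ bounds $Q_\rho(Z)$.** Suppose $Z=\int_{\mathbb R}W_u\,du$ for matrices $W_u$, not necessarily symmetric. We claim that
$$
Q_\rho(Z)\le\int_{\mathbb R}\Big[(1+e^{-u})\|\rho^{1/2}W_u\|_F^2+(1+e^u)\|W_u\rho^{1/2}\|_F^2\Big]du.\tag{7}
$$
Work in an eigenbasis of $\rho$, with eigenvalues $p_i$. Then
$$
Q_\rho(Z)=\sum_{i,j}\Lambda_{ij}Z_{ij}^2,\qquad\Lambda_{ij}=\frac{p_i-p_j}{\ln p_i-\ln p_j},
$$
with $\Lambda_{ij}=p_i$ when $p_i=p_j$. Put $w_{ij}(u)=(1+e^{-u})p_i+(1+e^u)p_j$. The substitution $s=e^u$ gives
$$
\int_{\mathbb R}\frac{du}{w_{ij}(u)}=\int_0^\infty\frac{ds}{(1+s)(p_i+sp_j)}=\frac1{\Lambda_{ij}} .
$$
By Cauchy–Schwarz, $\Lambda_{ij}Z_{ij}^2\le\int w_{ij}(u)(W_u)_{ij}^2\,du$. Summing over $i,j$ proves (7).

**Step 2: a splitting adapted to $L$.** Now use an orthonormal eigenbasis $(e_j)$ of $L$, with eigenvalues $\lambda_j$. Let $\varphi$ be the centered Gaussian density of variance $\pi^2$, and set
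$$
(W_u)_{ij}=\varphi(\ln\lambda_i-\ln\lambda_j-u)\,Z_{ij}.
$$
Then $\int W_u\,du=Z$ and $W_u^\top=W_{-u}$. So the two terms in (7) have equal integrals, and
$$
Q_\rho(Z)\le2\operatorname{tr}\Big(\rho\int_{\mathbb R}(1+e^{-u})W_uW_u^\top\,du\Big).\tag{8}
$$

For a real function $f\in L^1\cap L^2$, define
$$
\mathcal T_f[Y]=\int_{\mathbb R}f(\ln L-\tau I)\,Y\,f(\ln L-\tau I)\,d\tau .
$$
This map is unchanged when $f$ is translated. Let
$$
\psi(v)=e^{v/2}\varphi(v)=e^{\pi^2/8}\varphi(v-\pi^2/2),
$$
so that $\mathcal T_\psi=e^{\pi^2/4}\mathcal T_\varphi$. With $\tau=u+\ln\lambda_j$, the $j$th column of $W_u$ satisfies
$$
W_ue_j=\varphi(\ln L-\tau I)\,Ze_j,\qquad
e^{-u/2}W_ue_j=\psi(\ln L-\tau I)\,L^{-1/2}ZL^{1/2}e_j .
$$
Write $W_uW_u^\top=\sum_j(W_ue_j)(W_ue_j)^\top$ and change variables separately for each $j$. Then (8) becomes
$$
Q_\rho(Z)\le2\operatorname{tr}\Big(\rho\,\mathcal T_\varphi\big[Z^2+e^{\pi^2/4}L^{-1/2}ZLZL^{-1/2}\big]\Big).\tag{9}
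$$

**Step 3: comparison with the logarithm.** Let $\hat f(\xi)=\int f(v)e^{-\mathrm i\xi v}dv$. Plancherel's identity, applied to each entry in the eigenbasis of $L$, gives
$$
\mathcal T_f[Y]=\frac1{2\pi}\int_{\mathbb R}|\hat f(\xi)|^2\,L^{\mathrm i\xi}YL^{-\mathrm i\xi}\,d\xi .\tag{10}
$$
Take $\chi(v)=1/(2\cosh(v/2))$, whose transform is $\hat\chi(\xi)=\pi/\cosh(\pi\xi)$. Since $\cosh a\le e^{a^2/2}$,
$$
\hat\varphi(\xi)=e^{-\pi^2\xi^2/2}\le\hat\chi(\xi)/\pi .
$$
For $Y\succeq0$, every matrix $L^{\mathrm i\xi}YL^{-\mathrm i\xi}$ is positive semidefinite. So (10) gives $\mathcal T_\varphi[Y]\preceq\pi^{-2}\mathcal T_\chi[Y]$.

With $s=e^\tau$ we have $\chi(\ln L-\tau I)=\sqrt s\,L^{1/2}(L+sI)^{-1}$. Hence
$$
\mathcal T_\chi[Y]=\mathrm{Dlog}_L[L^{1/2}YL^{1/2}].
$$
Substituting into (9),
$$
Q_\rho(Z)\le\frac2{\pi^2}\operatorname{tr}\Big(\rho\,\mathrm{Dlog}_L\big[L^{1/2}Z^2L^{1/2}+e^{\pi^2/4}ZLZ\big]\Big).
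$$
Both matrices in the brackets are positive semidefinite, and $2e^{\pi^2/4}/\pi^2<12/5$. This proves Lemma 6. ∎
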